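# Transversal Structured Alternating Projections for Spectrally Sparse Signal Recovery under Semi-Random Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $r$ complex sinusoids of length $n$ is to be recovered from samples of which a fraction $\alpha$ is corrupted. Existing off-the-grid guarantees either place the corruptions uniformly at random or require $\alpha=O(1/r)$. We show that a little randomness removes the $1/r$ barrier. An adversary chooses the positions and values of the corruptions, subject to one of two restrictions: a small random set of samples, hidden from the algorithm, is spared, or the signs of the corruptions are random. We give a polynomial-time algorithm, Transversal Structured Alternating Projections (TSAP). With enough samples, it converges linearly whenever no vector in the signal subspace is concentrated on a fraction of the entries comparable to $\alpha$. No frequency separation or condition number is involved. For undamped signals with independent uniform frequencies and $r\le n/\log^{16}n$, TSAP tolerates a fraction of order $(\log(n/r)/\log n)^2$, using $r\,\mathrm{polylog}(n)$ random samples. This order is optimal for stable recovery when at most half of the samples are spared. In particular, a constant fraction is tolerated up to $r=n^{1-\delta}$ for each fixed $\delta>0$.

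## I. Introduction

A spectrally $r$-sparse signal is a vector $x\in\mathbb C^n$ with entries
$$x_t=\sum_{j=1}^r a_j\omega_j^t,\qquad \omega_j=e^{2\pi\imath f_j-d_j},\qquad 0\le t<n. \tag{1}$$
Recordings of such signals, for example in NMR spectroscopy, often contain impulse noise. This paper asks how much of it can be removed efficiently.

There are two families of answers. Convex methods assume uniformly random positions. Robust-EMaC [2] then tolerates a constant fraction of corruptions, given about $\mu^2r^2\log^3n$ samples, where $\mu$ is an incoherence parameter. Total-variation (TV) minimization [3] handles on the order of $n/\log^2n$ sinusoids and corruptions, if the frequencies are separated and all phases are random.

Non-convex methods allow arbitrary positions, but their tolerance decays with $r$. It is $O(1/(\mu r))$ for SAP [4]. It is $O(1/(\mu r\kappa)^2)$ for the faster ASAP of Cai, Cai, Wang and Yin [1], where $\kappa$ is the condition number of the Hankel matrix. The later methods [5], [6] and the algebraic decoders [7] also lose a factor of about $r$ or more.

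The order $1/r$ is correct for a Dirac comb, which has only $n/r$ nonzero samples. The experiments in [1] show that signals with random frequencies tolerate far more. That paper leaves open both a better analysis of the tolerance and the case of missing data.

Rank constraints face an obstacle even when $x$ is generic. The corruption itself may be a comb, and a low-rank approximation can absorb it into the estimate. The residual then no longer reveals it.

We overcome this obstacle by approximating with subspaces that are nearly orthogonal to the currently suspected samples. If an absorbed corruption leaves a few traces in the residual, this constraint expels it from the estimate. Slight randomness in the corruption, in the spirit of semi-random models [8], guarantees such traces.

We make two contributions.

1. We give an algorithm whose guarantee depends only on how well the signal subspace is spread out (Theorem 1). Damping, noise and missing samples are allowed.
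2. We determine the spread for random undamped frequencies (Theorem 2). With
$$\nu=\frac{\log n}{\log(n/r)},$$
the algorithm tolerates a fraction of order $\nu^{-2}$ (Corollary 3). No stable method can improve this order (Theorem 4).

**Table I.** Guarantees for fully observed signals, up to constants.

| Method | Signal | Corruptions | Fraction |
|---|---|---|---|
| Robust-EMaC [2] | $\mu^2r^2\log^3n\lesssim n$ | uniformly random positions | $1$ |
| TV [3] | separated, random phases, $r\lesssim n/\log^2n$ | random positions and phases | $\log^{-2}n$ |
| SAP [4] | incoherent | arbitrary | $(\mu r)^{-1}$ |
| ASAP [1] | incoherent | arbitrary | $(\mu r\kappa)^{-2}$ |
| TSAP | random undamped frequencies, any amplitudes, $r\le n/\log^{16}n$ | semi-random (A2) | $\nu^{-2}$ |

TSAP is much slower than ASAP, and it does not cover completely arbitrary corruptions.

Several earlier ideas are used.

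- Theorem 2 is an off-the-grid relative of the $\Lambda(p)$ theorems of Bourgain [9] and Talagrand [10]. Bourgain's theorem was applied to uniqueness in signal recovery in [11]. The new difficulty is that off-the-grid frequencies form arbitrarily tight clusters. Replacing chaining by descent and compression is also the approach of [12].
- Iterations with approximate model projections appear in [13], and spectrally constrained weights are standard in robust statistics [14].
- A condition resembling our spread assumption is used for deterministic matrix completion in [15], where the affected entries are known.
- Our sampling estimates use Maurey's empirical method, as in [16], [17]. One of them is an analogue of the lifted restricted isometry property of [18].

### A. Formulation and Assumptions

Let $n=2N-1$, and let $\mathcal H(x)=[x_{a+b}]_{0\le a,b<N}$. The matrix $L=\mathcal H(x)$ is symmetric. Its columns lie in the *signal subspace*
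$$\mathcal U=\operatorname{span}\{(1,\omega_j,\dots,\omega_j^{N-1})^T:\ 1\le j\le r\}.$$
Each index belongs to the observed set $\Pi$ independently with probability $p\in(0,1]$. We receive
$$z_t=x_t+s_t+\eta_t,\qquad t\in\Pi,$$
where $\eta$ is noise and the corruption $s$ has support $\Omega\subseteq\Pi$.

**A1** (spread, with parameters $m,\theta$). *Every $v\in\mathcal U$ satisfies $\|v_E\|_2\le\theta\|v\|_2$ for every index set $E$ with $|E|\le m$.*

Incoherence implies A1 with $m$ of order $\theta^2n/(\mu r)$, but the largest admissible $m$ can be far greater. The amplitudes play no role in A1.

**A2** (semi-random corruptions, with parameter $\gamma$). *One of the following holds.*

*(a) Each index of $\Pi$ is protected independently with probability $\gamma\in(0,1]$. The vector $s$ vanishes at the protected indices and is otherwise arbitrary.*

*(b) We have $s_t=\sigma_t\tilde s_t$, where $\tilde s$ is arbitrary and the $\sigma_t$ are independent uniform signs, independent of $(\Pi,\tilde s)$. In this case $\gamma=1/2$.*

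In (a), the adversary may see $x$, $\Pi$ and the protected set. The algorithm does not see the protected set. For example, any corruption pattern satisfies (a) after each of its entries is deleted with probability $1\%$. In (b), the support and the magnitudes are unrestricted, so solid bursts and periodic patterns are allowed.

### B. Notations and Paper Organization

The vector $v_E$ agrees with $v$ on $E$ and vanishes elsewhere. We write $W_{E,E}$ for a principal submatrix, $P$ for the orthogonal projector onto $\mathcal U$, and $\mathcal D_r$ for a best rank-$r$ approximation. The letters $c,C$ denote positive absolute constants that may change from line to line.

Put $w_t=\min\{t+1,n-t\}$ and $[\mathcal H^\dagger M]_t=w_t^{-1}\sum_{a+b=t}M_{ab}$. With $\ell=\lfloor m/2\rfloor$, define
$$\partial=\{t:w_t\le\ell\},\qquad \Gamma=\Pi\setminus\partial,\qquad O=\{0\le a<N:\ a<\ell\text{ or }a\ge N-\ell\}.$$
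Then $|O|\le m$, and $a+b\in\partial$ implies $a\in O$. We use
$$\|v\|_w^2=\sum_tw_t|v_t|^2=\|\mathcal H(v)\|_F^2,\qquad \|v\|_\Gamma^2=\frac1p\sum_{t\in\Gamma}w_t|v_t|^2,$$
and the corresponding inner products. By Cauchy–Schwarz,
$$w_t\,|[\mathcal H^\dagger M]_t|^2\le\sum_{a+b=t}|M_{ab}|^2. \tag{2}$$

Section II describes the algorithm and states the results. Section III contains the proofs, and Section IV lists open questions.

## II. Algorithms

### A. Main Algorithm

Given a set $J\subseteq\Gamma$ of suspected samples, let $J_b=\{0\le a<N:\ a\notin O,\ a+b\in J\}$. Let $\mathcal W(J)$ be the set of Hermitian $N\times N$ matrices satisfying
$$0\preceq W\preceq \mathbf I,\qquad \operatorname{tr}W\le r,\qquad W_{O,O}\preceq\theta^2\mathbf I,\qquad W_{J_b,J_b}\preceq9p\theta^2\mathbf I\quad(0\le b<N).$$

The *transversal projection* $\mathcal D_{J,\tau}(X)$ of a symmetric matrix $X$ is computed as follows.

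1. Find $W\in\mathcal W(J)$ minimizing $\operatorname{tr}((\mathbf I-W)XX^*)$ up to additive error $\tau^2$.
2. Let $Q$ project onto the eigenvectors of $W$ with eigenvalue at least $1/2$.
3. Return $QXQ^T$.

Each iteration uses this projection twice. The first call exposes corruptions that the estimate has absorbed. The second supplies replacement values for all suspected samples.

**Algorithm 1 (TSAP).** *Input:* $z,\Pi,p,r,m,\theta$ and a noise bound $\varepsilon$. For $k=0,1,2,\dots$:

1. Set $\tau_k=2^{1-k}\|z\|_\Gamma+\varepsilon/\theta$ and $\zeta=12\tau_k/\sqrt m$.
2. $J=\{t\in\Gamma:\sqrt{w_t}\,|[z-x_k]_t|>\zeta\}$.
3. $x'=\mathcal H^\dagger\mathcal D_{J,\tau_k}\mathcal H(x_k)$.
4. $J'=J\cup\{t\in\Gamma:\sqrt{w_t}\,|[z-x']_t|>\zeta\}$.
5. $x''=\mathcal H^\dagger\mathcal D_{J',\tau_k}\mathcal H(x_k)$.
6. $u=x''+p^{-1}(z-x'')_{\Gamma\setminus J'}$.
7. $L_{k+1}=\mathcal D_r\mathcal H(u)$ and $x_{k+1}=\mathcal H^\dagger L_{k+1}$.

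### B. Initialization

We take $L_0=0$ and $x_0=0$. If $\tau_0=0$, the algorithm returns zero.

Under the hypotheses of Theorem 1, the semidefinite programs in iteration $k$ need relative accuracy only of order $4^{-k}$. Their feasible sets contain a ball of inverse polynomial radius around a multiple of $\mathbf I$. Thus $k$ iterations take $\mathrm{poly}(n,k)$ operations.

### C. Recovery Guarantee

**Theorem 1 (Global Convergence).** *There is an absolute constant $c_0>0$ with the following property. Assume A2, put $\theta=c_0\sqrt\gamma$, and let the integer $m\le N$ satisfy*
$$pm\ge\frac{r\log^3n}{c_0\theta^2}. \tag{3}$$
*With probability at least $1-1/n$, the following holds simultaneously for all signals (1) satisfying A1 and all $\eta$ with $\|\eta\|_\Gamma\le\varepsilon$. If $|\Omega|\le c_0pm$, then*
$$\|x_k-x\|_w\le\|L_k-L\|_F\le2^{1-k}\|z\|_\Gamma+\varepsilon/\theta\qquad\text{for all }k\ge0.$$

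In the next three statements, $d_j=0$, the frequencies are independent and uniform on $[0,1)$, and $1\le r\le n/\log^{16}n$.

**Theorem 2 (Spread of Random Frequencies).** *For all large $n$, with probability at least $1-2/n$,*
$$\|v_E\|_2^2\le C\Big[\big(\nu^2|E|/n\big)^{3/4}+\log^{-3}n\Big]\|v\|_2^2$$
*for every $v\in\mathcal U$ and every index set $E$.*

For fixed $\gamma$ and large $n$, this gives A1 with $m=\lfloor c\gamma^{4/3}n/\nu^2\rfloor$. Theorem 1 then yields the following.

**Corollary 3.** *Assume A2 with fixed $\gamma$, and let $n$ be large. There are $c_\gamma,C_\gamma>0$ such that, if $pn\ge C_\gamma\nu^2r\log^3n$, the following holds with probability at least $1-3/n$. For all amplitudes and all $\eta$ with $\|\eta\|_\Gamma\le\varepsilon$, TSAP satisfies the error bound of Theorem 1 whenever*
$$|\Omega|\le c_\gamma\,\nu^{-2}\,pn.$$

**Theorem 4 (Optimality).** *Let $p=1$ and $\Lambda\ge1$, and let $n$ be large in terms of $\Lambda$. Suppose $C\Lambda\nu^{-2}\le\alpha\le1$. With probability at least $1-1/n$, the frequencies have the following property, both for A2(a) with $\gamma\le1/2$ and for A2(b).*

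*For every estimator $\hat x$, even one that knows the frequencies and $\varepsilon$, there is an instance with $|\Omega|\le\alpha n$ and $\|\eta\|_w\le\varepsilon$ on which $\|\hat x-x\|_w>\Lambda\varepsilon$ with probability at least $1/3$.*

**Remark 1.** If $r\le n^{1-\delta}$, then $\nu\le1/\delta$. Hence $O(r\log^3n)$ samples suffice, and a constant fraction of them may be corrupted. If $r=n^{1-o(1)}$, within the range above, Theorem 4 rules out every constant fraction.

**Remark 2.** Theorem 4 concerns recovery with bounded noise amplification. It does not exclude exact recovery from noiseless data at larger $\alpha$.

## III. Proofs

Until the end of Section III-C, we assume the hypotheses of Theorem 1 and take $c_0$ sufficiently small. The constants $C$ do not depend on $c_0$. By (3),
$$\xi:=\frac{r\log^3n}{p\ell}\le3c_0\theta^2. \tag{4}$$

### A. Definitions and Auxiliary Lemmas

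For $g_t=\sum_{j=0}^{n-1}c_je^{2\pi\imath jt/n}$, put $\|g\|_{\mathcal A}=\sum_j|c_j|$. This norm dominates $\|g\|_\infty$. By Parseval's identity, cyclic convolutions satisfy $\|u*v\|_{\mathcal A}\le\|u\|_2\|v\|_2$. Applying this to each term of a singular value decomposition gives
$$\big\|(w_t[\mathcal H^\dagger M]_t)_t\big\|_{\mathcal A}\le\|M\|_*. \tag{5}$$
A *band* is a union of at most two intervals of indices. Fix $\epsilon=1/400$.

**Lemma 5.** *With probability at least $1-1/n$, the following holds for all $A>0$, all $g,g'$ with $\|g\|_{\mathcal A},\|g'\|_{\mathcal A}\le A$, all $h\in[An^{-2},A]$, and all bands $G$. Put $\beta_t=\min\{|g_t|,|g'_t|\}$. There is a set $B$ with*
$$\{t\in G:\beta_t>h\}\subseteq B\subseteq\{t\in G:\beta_t>(1-\epsilon)h\}$$
*such that*
$$\big||B\cap\Pi|-p|B|\big|\le\epsilon p|B|+CA^2h^{-2}\log^2n, \tag{6}$$
$$\gamma p|B|\le2|B^\circ|+CA^2h^{-2}\log^2n. \tag{7}$$
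*Here $B^\circ$ consists of the $t\in B\cap\Pi$ such that $|\lambda s_t-g_t|>(1-\epsilon)h$ for every $\lambda\ge0$.*

*Proof.* The statement is homogeneous, so take $A=1$. The unit ball of $\|\cdot\|_{\mathcal A}$ lies in the convex hull of zero and the $4n$ vectors $\pm2\chi_j,\pm2\imath\chi_j$, where $\chi_j(t)=e^{2\pi\imath jt/n}$.

Sample from such a convex combination. By Hoeffding's inequality, some average of $C4^i\log n$ of these vectors approximates it within $\epsilon2^{-i}/2$ in every coordinate. These averages form a deterministic set $\mathcal N_i$ with $\log|\mathcal N_i|\le C4^i\log^2n$.

For $2^{-i}\le h<2^{1-i}$, choose approximations $y,y'\in\mathcal N_i$ of $g,g'$, and set
$$B=\{t\in G:\min(|y_t|,|y'_t|)>(1-\epsilon/2)h\}.$$
The inclusions follow. Given $y,y',G$, there are at most $n+1$ possible sets $B$. Thus there are at most $\exp(C4^i\log^2n)$ pairs $(y,B)$ at level $i$.

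For fixed $y$, the set $\{t\in\Pi:\operatorname{Re}(\bar y_ts_t)\le0\}$ contains a set $R_y$ that includes each index independently with probability $\gamma p$. Under A2(a), take the protected set. Under A2(b), take the $t\in\Pi$ with $\sigma_t=-\operatorname{sign}\operatorname{Re}(\bar y_t\tilde s_t)$, where $\operatorname{sign}0=1$. On $R_y$ we have $|\lambda s_t-y_t|\ge|y_t|$ for all $\lambda\ge0$. Hence $B\cap R_y\subseteq B^\circ$.

By Bernstein's inequality, a binomial variable $Z$ satisfies $|Z-\mathbb EZ|\le\epsilon\,\mathbb EZ+Cu$ with probability at least $1-2e^{-u}$. Apply this to $|B\cap\Pi|$ and $|B\cap R_y|$, with $u$ a sufficiently large multiple of $4^i\log^2n$. A union bound over the pairs and the $O(\log n)$ levels finishes the proof. ∎

We work on this event from now on.

**Lemma 6.** *If $\operatorname{rank}M\le5r$ and $e=\mathcal H^\dagger M$, then*
$$\big|\|e\|_\Gamma^2-\|e_{\partial^c}\|_w^2\big|\le\tfrac1{32}\|M\|_F^2. \tag{8}$$
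*In particular, $\|e\|_\Gamma\le\sqrt2\|M\|_F$.*

*Proof.* Apply Lemma 5 with $g_t=g'_t=w_te_t$ and $A=\|M\|_*$. Let $F(h)$ count the $t\in G$ with $|g_t|>h$, and let $F_\Pi(h)$ count those that also lie in $\Pi$. Up to the additive error in (6),
$$F_\Pi(h)\le(1+\epsilon)pF((1-\epsilon)h),\qquad F_\Pi((1-\epsilon)h)\ge(1-\epsilon)pF(h).$$
Integrate against $2h\,dh$. The levels below $An^{-2}$ contribute at most $A^2n^{-3}$, so
$$\Big|\frac1p\sum_{t\in G\cap\Pi}|g_t|^2-\sum_{t\in G}|g_t|^2\Big|\le5\epsilon\sum_{t\in G}|g_t|^2+\frac{CA^2\log^3n}p.$$
Now integrate over the bands in the identity
$$w_t^{-1}\mathbf 1[w_t>\ell]=\int_0^{1/\ell}\mathbf 1[\ell<w_t<1/y]\,dy.$$
By (2) and $A^2\le5r\|M\|_F^2$, the left side of (8) is at most $(5\epsilon+C\xi)\|M\|_F^2$. Then (4) gives the claim. ∎

**Lemma 7.** *If $J\subseteq\Gamma$ and $|J|\le pm$, then $P\in\mathcal W(J)$.*

*Proof.* The norm of $P_{E,E}$ is the maximum of $\|v_E\|_2^2$ over unit vectors $v\in\mathcal U$. So A1 gives the constraint on $O$, and it remains to bound $\|v_{J_b}\|_2^2$.

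We use a standard shift argument (compare [19]). Every window of $\ell$ consecutive entries of $v$ lies in the span of the vectors $(\omega_j^i)_{0\le i<\ell}$. The projector onto this span has a row $\phi$, with index $i_0$, such that $\|\phi\|_2^2\le r/\ell$. Hence
$$v_a=\sum_{i=0}^{\ell-1}\phi_i\,v_{a-i_0+i}\qquad(a\notin O).$$
The right side is a convolution. So there is $g$ with $\|g\|_{\mathcal A}\le A:=\sqrt{r/\ell}$ and $g_{a+b}=v_a$ for $a\notin O$.

By A1, fewer than $m$ entries of $v$ exceed $\theta/\sqrt m$ in modulus, and their total energy is at most $\theta^2$. Put $h_0=2\theta/\sqrt m$, which exceeds $An^{-2}$ by (3). Apply (6) on the interval $\{a+b:a\notin O\}$ to obtain
$$\begin{aligned}
\|v_{J_b}\|_2^2&\le pmh_0^2+\int_{h_0}^{\infty}2h\,\#\{a\notin O:a+b\in\Pi,\ |v_a|>h\}\,dh\\
&\le4p\theta^2+\frac{1+\epsilon}{(1-\epsilon)^2}\,p\theta^2+Cp\xi\le9p\theta^2.
\end{aligned}$$
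∎

**Lemma 8.** *Let $Q$ be an orthogonal projector with $Q\preceq2W$ for some $W\in\mathcal W(J)$. If $M=QM$ and $e=\mathcal H^\dagger M$, then $\|e_\partial\|_w$ and $\|e_J\|_\Gamma$ are at most $7\theta\|M\|_F$.*

*Proof.* Write $M=M^{\rm out}+M^{\rm in}$, where $M^{\rm out}$ contains the rows in $O$. It has rank at most $2r$, and the constraint on $O$ gives $\|M^{\rm out}\|_F\le\sqrt2\theta\|M\|_F$.

The antidiagonals in $\partial$ meet only these rows, so (2) bounds $\|e_\partial\|_w$. Lemma 6 gives $\|\mathcal H^\dagger M^{\rm out}\|_\Gamma\le2\theta\|M\|_F$. Finally, by (2),
$$\|(\mathcal H^\dagger M^{\rm in})_J\|_\Gamma^2\le\frac1p\sum_b\sum_{a\in J_b}|M_{ab}|^2\le18\theta^2\|M\|_F^2,$$
and $2+\sqrt{18}<7$. ∎

### B. Convergence Analysis

The transversal projection may increase the total error by a constant factor. In exchange, it makes the error small on the suspected samples.

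**Lemma 9.** *Let $X$ be symmetric with $\|X-L\|_F\le\tau$, and let $J\subseteq\Gamma$ with $|J|\le pm$. Put $\Delta=\mathcal D_{J,\tau}(X)-L$ and $e=\mathcal H^\dagger\Delta$. Then*
$$\operatorname{rank}\Delta\le3r,\qquad\|\Delta\|_F\le4\tau,\qquad\|e_\partial\|_w\le40\theta\tau,\qquad\|e_J\|_\Gamma\le40\theta\tau.$$

*Proof.* By Lemma 7, $P$ is feasible. Its objective value is $\|(\mathbf I-P)X\|_F^2\le\tau^2$, so the computed $W$ has value at most $2\tau^2$.

We have $Q\preceq2W$ and $\mathbf I-Q\preceq2(\mathbf I-W)$. Hence $\operatorname{rank}Q\le2r$ and $\|(\mathbf I-Q)X\|_F\le2\tau$. The two terms in
$$X-QXQ^T=(\mathbf I-Q)X+QX(\mathbf I-Q)^T$$
are orthogonal. Since $X$ is symmetric, each has norm at most $2\tau$. Thus $\|\Delta\|_F\le(1+\sqrt8)\tau\le4\tau$.

The columns of $\Delta_1=P\Delta$ lie in the range of $P$. Since $(\mathbf I-P)L=0$, the columns of $\Delta_2=((\mathbf I-P)\Delta)^T$ lie in the range of $Q$. Transposition does not affect $\mathcal H^\dagger$, so $e=\mathcal H^\dagger\Delta_1+\mathcal H^\dagger\Delta_2$. Apply Lemma 8 to both terms, using $\|\Delta_1\|_F+\|\Delta_2\|_F\le4\sqrt2\tau$. ∎

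Fix an iteration, write $\tau=\tau_k$, and suppose that $\|L_k-L\|_F\le\tau$. Then $\|\mathcal H(x_k)-L\|_F\le\tau$ and $\|\eta\|_\Gamma\le\theta\tau$. Put
$$e=x_k-x,\qquad e'=x'-x,\qquad e''=x''-x.$$

Lemma 6 gives $\|\eta-e\|_\Gamma\le3\tau$. Therefore $|J\setminus\Omega|\le9p\tau^2/\zeta^2=pm/16$, and Lemma 9 applies to $J$. It follows that $\|\eta-e'\|_\Gamma\le7\tau$, so
$$|J'|\le|\Omega|+\frac{9+49}{144}\,pm\le pm.$$
Thus Lemma 9 also applies to $J'$, and
$$\|e'_J\|_\Gamma,\quad\|e''_{J'}\|_\Gamma,\quad\|e''_\partial\|_w\ \le\ 40\theta\tau. \tag{9}$$

The next lemma shows that little corruption survives both thresholding steps.

**Lemma 10.** $\|(s+\eta)_{\Omega\setminus J'}\|_\Gamma^2\le Cc_0\tau^2$.

*Proof.* Put $g_t=w_te_t$, $g'_t=w_te'_t$ and $\beta_t=\min\{|g_t|,|g'_t|\}$. By (5), Lemma 5 applies with $A=7\sqrt r\,\tau$.

Partition $\partial^c$ into the bands $G_\rho=\{t:\rho<w_t\le2\rho\}$, where $\rho=\ell,2\ell,4\ell,\dots$. Put $h_\rho=3\zeta\sqrt\rho$, which exceeds $An^{-2}$.

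An index $t\in(\Pi\cap G_\rho)\setminus J'$ passed both tests. Hence $\sqrt{w_t}\,|s_t+\eta_t|\le\zeta+\beta_t/\sqrt{w_t}$, and
$$w_t|s_t+\eta_t|^2\le20\zeta^2+\frac2\rho\,(\beta_t^2-h_\rho^2)_+. \tag{10}$$
For $h_\rho\le h\le A$, inequalities (6) and (7) give
$$\#\{t\in\Pi\cap G_\rho:\beta_t>h\}\le\frac C\gamma\big(|B^\circ|+A^2h^{-2}\log^2n\big). \tag{11}$$

Let $t\in B^\circ$. Then $w_t|s_t-e_t|>3h/4$ and $w_t|e'_t|>3h/4$. If $w_t|\eta_t|<h/4$, then
$$w_t|[z-x_k]_t|>h/2\ge\tfrac32\zeta\sqrt\rho>\zeta\sqrt{w_t},$$
so $t\in J$. Whether or not this happens,
$$h\le4w_t\max\{|\eta_t|,\ \mathbf 1_J(t)|e'_t|\}.$$
Integrating (11) against $2h\,dh$ therefore yields
$$\sum_{t\in\Pi\cap G_\rho}(\beta_t^2-h_\rho^2)_+\le\frac C\gamma\Big(\sum_{t\in\Pi\cap G_\rho}w_t^2\big(|\eta_t|^2+\mathbf 1_J(t)|e'_t|^2\big)+A^2\log^3n\Big).$$
Sum (10) over $(\Omega\cap\Gamma)\setminus J'$, using $w_t\le2\rho$ and $\sum_\rho\rho^{-1}\le2/\ell$. The quantity in the lemma is at most
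$$\frac{20\zeta^2|\Omega|}p+\frac C\gamma\big(\|\eta\|_\Gamma^2+\|e'_J\|_\Gamma^2+\xi\tau^2\big).$$
By (4), (9), $|\Omega|\le c_0pm$ and $\theta^2=c_0^2\gamma$, this is at most $Cc_0\tau^2$. ∎

**Lemma 11.** $\|L_{k+1}-L\|_F\le\tau/2$.

*Proof.* Write
$$u-x=e''-p^{-1}e''_\Gamma+p^{-1}y,\qquad y=e''_{J'}+(s+\eta)_{\Gamma\setminus J'}.$$
By (9) and Lemma 10, $\|y\|_\Gamma\le C\sqrt{c_0}\,\tau$.

Let $M$ have rank at most $2r$ and unit Frobenius norm, and put $d=\mathcal H^\dagger M$. Then
$$\langle\mathcal H(u-x),M\rangle=\langle e''_\partial,d\rangle_w+\big(\langle e''_{\partial^c},d\rangle_w-\langle e'',d\rangle_\Gamma\big)+\langle y,d\rangle_\Gamma.$$
Polarizing (8) and using Lemma 9 bounds the real part of the middle term by $4\tau/32$. Consequently
$$\operatorname{Re}\langle\mathcal H(u-x),M\rangle\le40\theta\tau+\tau/8+C\sqrt{c_0}\,\tau\le\tau/4.$$
Since $L_{k+1}$ is a best rank-$r$ approximation of $\mathcal H(u)$,
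$$\|L_{k+1}-L\|_F^2\le2\operatorname{Re}\langle\mathcal H(u-x),L_{k+1}-L\rangle\le\frac\tau2\|L_{k+1}-L\|_F.$$
∎

### C. Initialization

*Proof of Theorem 1.* Apply Lemmas 7 and 8 with $J=\Omega\cap\Gamma$, $Q=P$ and $M=L$. They bound both $\|x_\partial\|_w$ and $\|x_\Omega\|_\Gamma$ by $7\theta\|L\|_F$. By (8),
$$(\|z\|_\Gamma+\varepsilon)^2\ge\|x_{\Omega^c}\|_\Gamma^2\ge\big(1-\tfrac1{32}-98\theta^2\big)\|L\|_F^2\ge\tfrac14\|L\|_F^2.$$
Thus $\|L_0-L\|_F\le\tau_0$. Since $\tau_k/2\le\tau_{k+1}$, Lemma 11 completes the induction. The bound on $x_k$ follows from (2). ∎

### D. Random Frequencies

For a set $F$ of frequencies, let $\mathcal U_F\subseteq\mathbb C^N$ be the span of the corresponding undamped sinusoids. Distances between frequencies are measured on the circle.

We use Halász's lemma, whose sharp form is in [21]. For each integer $l\ge1$, there is a polynomial $\psi$ of degree at most $l$ with $\psi(0)=1$, $\psi(1)=0$ and $|\psi|\le e^{2/l}$ on the unit circle. Part (a) below follows the method of Kós [20].

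**Lemma 12.** *Let $|F|,|F'|\le k$, and let $v\in\mathcal U_F$ and $v'\in\mathcal U_{F'}$ be unit vectors.*

*(a) $\|v\|_\infty^2\le32k^2/N$.*

*(b) If $\operatorname{dist}(F,F')=d>0$, then $|\langle v,v'\rangle|\le Ck^5/(Nd)$.*

*Proof.* (a) We may assume $N\ge32k^2$. Take $l=\lfloor(N-1)/(2k)\rfloor$, and write
$$\prod_{f\in F}\psi(e^{-2\pi\imath f}\omega)=1+\sum_{i\ge1}c_i\omega^i.$$
Then $v_t=-\sum_{i\ge1}c_iv_{t+i}$ for $t\le(N-1)/2$. Parseval's identity gives $\sum_{i\ge1}|c_i|^2\le e^{4k/l}-1\le32k^2/N$. Apply Cauchy–Schwarz, and reverse time for the other indices.

(b) The sequence $u_t=v_t\overline{v'_t}$ has at most $k^2$ frequencies $\phi_j$, all at distance at least $d$ from zero. Let $l=\lceil k/d\rceil$ and $T=k^2l$. Define
$$K(f)=\Big(\frac{\sin\pi lf}{l\sin\pi f}\Big)^2,\qquad \Psi(f)=\prod_j\big(1-K(f-\phi_j)\big)=\sum_{|i|\le T}c_ie^{2\pi\imath if}.$$
Then $0\le\Psi\le1$, $\Psi(\phi_j)=0$, and $\Psi(0)\ge1-k^2/(2ld)^2\ge3/4$.

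We claim that $|\sum_tu_t|\le CT\|u\|_\infty$. This is immediate if $N\le4T$. Otherwise, let $y=c*\mathbf 1_{[T,N-T)}$. It is supported in $[0,N)$ and satisfies $\sum_ty_tu_t=0$.

The vector $y$ equals $\Psi(0)$ except on the first and last $2T$ indices. On each of these two sets it agrees with the convolution of $c$ and an indicator of length $2T$. Since $|\Psi|\le1$, its $\ell_2$ norm there is at most $\sqrt{2T}$. Thus $\sum_{t=0}^{N-1}|y_t-\Psi(0)|\le8T$, which proves the claim. Part (a) and $T\le2k^3/d$ finish the proof. ∎

*Proof of Theorem 2.* By adding frequencies, we may assume $r\ge\sqrt n$. This changes $\nu$ by at most a factor of three. Except with probability $e^{-cr}$, the frequencies can be coupled to form a subset of a uniform Poisson process with mean size $2r$. It suffices to treat the span of this process. Put $D=n/r\ge\log^{16}n$.

**Part 1: reduction to cells.** Partition the circle into $q=\lceil2r\sqrt D\rceil$ equal cells, and note that $2q\le N$. Form a second partition by shifting by half a cell.

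A cell contains at least $k$ points with probability at most $D^{-k/2}$. Put $k_0=\lceil4\nu\rceil\le\log n$. With probability at least $1-1/n$, every cell has fewer than $k_0$ points.

Join points at distance less than $d_0=1/(2qk_0)$ into clusters. Every arc shorter than $1/(2q)$ lies in a cell. Hence each cluster has fewer than $k_0$ points and lies in a cell, to which we assign it.

Choose a unit vector from the span of each cluster. Clusters that are $j$ places apart in cyclic order are at distance at least $jd_0$. By Lemma 12(b), the off-diagonal absolute row sums of the Gram matrix are at most
$$\frac{Ck_0^5\log n}{Nd_0}\le\frac{C\log^7n}{\sqrt D}\le\frac13.$$
So every $v\in\mathcal U$ can be written as $\sum_Iv_I$, where $v_I$ is spanned by the points of cell $I$ and $\sum_I\|v_I\|_2^2\le2\|v\|_2^2$. Let $P_I$ project onto the span of the points of $I$. Then
$$|\langle g,v\rangle|^2\le2\|v\|_2^2\sum_I\|P_Ig\|_2^2\qquad\text{for all }g. \tag{12}$$

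**Part 2: cells of one size.** Fix one partition, a power of two $k<k_0$, and an integer $1\le m\le N$. Redefine $P_I=0$ unless the number of points in $I$ lies in $[k,2k)$. We do not condition on the event of Part 1. The projectors are therefore independent, and each is nonzero with probability at most $\delta=D^{-k/2}$.

We will prove that, with probability at least $1-n^{-4}$, every unit vector $g$ with at most $m$ nonzero entries satisfies
$$\sum_I\|P_Ig\|_2^2\le C\,\frac\nu k\Big(\frac{k^2m}N\Big)^{3/4}+Ck^2\sqrt\delta\log n+\frac1n. \tag{13}$$

Rotating a cell conjugates its projector by a modulation. Hence the $(a,b)$ entry of $\sum_I\mathbb EP_I$ vanishes unless $q$ divides $a-b$. By Lemma 12(a), each remaining entry is at most $Cq\delta k^2/N$ in modulus. Summing along rows gives
$$\Big\|\sum_I\mathbb EP_I\Big\|_2\le Ck^2\delta. \tag{14}$$

**Part 3: short descriptions of $g$.** For $1<b\le2$, the function $\frac12\|\cdot\|_b^2$ is $(b-1)$-strongly convex with respect to $\|\cdot\|_b$ [22]. Therefore
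$$\varphi(g)=\tfrac12\|g\|_2^2+\tfrac72m^{-3/4}\|g\|_{8/7}^2$$
is 1-strongly convex for each of the norms $\|\cdot\|_2$ and $m^{-3/8}\|\cdot\|_{8/7}$. Its convex conjugate $\varphi^*$ is consequently 1-smooth for the norm $m^{3/8}\|\cdot\|_8$.

By Hölder's inequality, $\varphi(g)\le4$ for the vectors in (13). By Lemma 12(a), each unit vector $v$ in the range of some $P_I$ satisfies
$$m^{3/4}\|v\|_8^2\le\beta:=C(k^2m/N)^{3/4}.$$

For $y\in\mathbb C^N$, put
$$\tilde g=\nabla\varphi^*(y),\qquad \Phi(y)=\varphi^*(y)-\operatorname{Re}\langle g,y\rangle+\varphi(g).$$
Then $\Phi(0)\le4$. Strong convexity and smoothness give, for $v$ as above and real $\lambda$,
$$\Phi(y)\ge\tfrac12\|g-\tilde g\|_2^2,\qquad \Phi(y+\lambda v)\le\Phi(y)-\lambda\operatorname{Re}\langle g-\tilde g,v\rangle+\tfrac12\lambda^2\beta.$$
For each cell, fix a $1/2$-net of the unit sphere in the range of $P_I$, depending only on that cell. We may take it to have at most $5^{4k}\le n^7$ points.

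Start at $y=0$ and run stages $i=1,\dots,\lceil\log_2n\rceil$, with $h_i=2^{-i}$. During stage $i$, repeat the following step while some cell satisfies $\|P_I(g-\tilde g)\|_2>h_i/2$. Choose a point $v$ of its net with $\operatorname{Re}\langle g-\tilde g,v\rangle>h_i/4$, and add $h_iv/(4\beta)$ to $y$.

Each step lowers $\Phi$ by at least $h_i^2/(32\beta)$. If $K_i$ is the total number of steps through stage $i$, summing a geometric series gives
$$\sum_iK_ih_i^2\le C\beta. \tag{15}$$
At the end of stage $i$ we have $\|\tilde g\|_2\le4$, and $\|P_Ig\|_2>h_i$ implies $\|P_I\tilde g\|_2>h_i/2$. If $K_i=0$, then $\tilde g=0$ and there is no such cell.

**Part 4: the union bound.** A sequence of $K$ steps is described by $K$ triples consisting of a stage, a cell and a net index. There are at most $n^{9K}$ descriptions.

Fix a description with $K\ge1$ and a level $i$. Condition on the cells that it names. This determines $\tilde g$, and we discard the description if it is invalid or $\|\tilde g\|_2>4$.

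Let $Z$ count the other cells with $\|P_I\tilde g\|_2>h_i/2$. Conditionally, $Z$ is a sum of independent indicators. By (14) and Markov's inequality, $\mathbb EZ\le Ck^2\delta h_i^{-2}$.

Use $\mathbb E\lambda^Z\le e^{\lambda\mathbb EZ}$ with $\lambda=\delta^{-1/2}$, so that $\log\lambda=\frac k4\log D\ge1$. Except with probability $n^{-15K}$,
$$Z\le Ck^2\sqrt\delta\,h_i^{-2}+60K\nu/k.$$
A union bound over $K$, the descriptions and the levels has total failure probability at most $n^{-4}$. The named cells number at most $K\le5K\nu/k$. Hence, simultaneously for all $g$,
$$\#\{I:\|P_Ig\|_2>h_i\}\le Ck^2\sqrt\delta\,h_i^{-2}+CK_i\nu/k.$$
Multiply by $4h_i^2$, sum over $i$, and use (15). Cells below the last level contribute at most $q/n^2$. This proves (13).

Finally, take a union bound over both partitions and all $k,m$. The sum of (13) over dyadic $k<k_0$ is at most
$$C(\nu^2m/n)^{3/4}+C\log^{-3}n.$$
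For $v_E\ne0$, the theorem follows from (12) with $g=v_E/\|v_E\|_2$. ∎

### E. Optimality

*Proof of Theorem 4.* The hypotheses imply $\nu\ge16$, and hence $r\ge\sqrt n$. Put $D=n/r$ and $k=\lfloor\nu/8\rfloor$.

**Part 1: a tight cluster.** Except with probability $e^{-cr}$, the frequencies can be coupled to contain a Poisson process of mean size $r/2$. Divide the circle into $\lceil nD\rceil$ equal arcs. Independently, each contains exactly $k$ points of this process with probability at least
$$e^{-1}(4kD^2)^{-k}\ge D^{-4k}\ge n^{-1/2}.$$
So, with probability at least $1-1/n$, there are $k$ distinct nodes within distance $2\pi/(nD)$ of a point $\omega$ on the unit circle.

**Part 2: a concentrated signal.** Let $j=\lceil k/2\rceil$ and $t_0=n/j^2$. Define
$$T(t)=\Big(\frac{\sin j\phi}{j\sin\phi}\Big)^4,\qquad\sin^2\phi=t/n.$$
This is a polynomial in $t$ of degree $2(j-1)<k$. On $[0,n]$ it satisfies $0\le T(t)\le\min\{1,(t_0/t)^2\}$, and $T(t)\ge1/2$ for $t\le t_0/4$.

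Put $y_t=T(t)\omega^t$, and let $E$ consist of the first $\lfloor\alpha n\rfloor$ indices. Then
$$\|y\|_w\ge ct_0,\qquad\|y_{E^c}\|_w\le\frac{Ct_0}{j^2\alpha}.$$

The sequence $y$ is annihilated by $(S-\omega)^k$, where $S$ is the forward shift. We replace these $k$ factors, one at a time, by the factors belonging to the nodes from Part 1. To replace $\omega$ by $\omega'$, pass from a sequence $v$ to the sequence $v'$ defined by
$$v'_0=v_0,\qquad(S-\omega')v'=(S-\omega)v.$$
Then $(S-\omega')(v'-v)=(\omega'-\omega)v$. On $[0,n)$ this gives $\|v'-v\|_\infty\le(2\pi/D)\|v\|_\infty$.

After $k$ replacements we obtain a combination $v$ of the given sinusoids with
$$\|v-y\|_w\le Cnk/D\le Ct_0k^3/D.$$
Since $k^3/D\to0$ and $\nu^2\alpha\ge C\Lambda$, we conclude that
$$\|v_{E^c}\|_w\le\varepsilon:=\frac{\|v\|_w}{2\Lambda}.$$

**Part 3: two indistinguishable instances.** Take $x=\pm v$ and $\eta=\mp v_{E^c}$. In both cases $z$ vanishes outside $E$. A common signal can be added to make all amplitudes nonzero.

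For A2(a), enlarge the protected set at random so that it contains each index independently with probability $1/2$. Reverse the sign of every other sample in $E$. The two instances then give the same distribution of $z$.

For A2(b), add independent centered complex Gaussians on $E$. If their variance is large enough, the two distributions of $z$ are within $1/3$ in total variation.

The two signals are at distance $4\Lambda\varepsilon$, so no estimate is within $\Lambda\varepsilon$ of both. Every estimator therefore fails on one of them with probability at least $1/3$. ∎

## IV. Conclusion

Under semi-random corruptions, the spread of the signal subspace can replace incoherence and conditioning in the analysis of structured alternating projections. For random undamped frequencies with $r\le n/\log^{16}n$ and fixed $\gamma\le1/2$, the stable tolerance has order $(\log(n/r)/\log n)^2$, and it is attained in polynomial time.

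Three questions remain. The first is whether the transversal projection can be computed at a cost comparable to an ASAP iteration. The second is whether the results extend to multi-dimensional signals. The third is whether A2 can be removed altogether when $r$ is close to $n$.
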